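# Structured Prediction: From Unknown Perturbations to Interaction Screening at Zero Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gibbs decoder or a perturb-and-MAP model, each label maximizes a score that has been perturbed by hidden noise. Such labels need not be local optima of the true score, and in general they have no Markov property. The usual local substitutes for inference during training therefore lose their justification. We give a polynomial-time algorithm that learns second-order scores from these labels. It solves no inference problem and does not know the noise distribution. It requires observed first-order scores with a known, smoothed distribution, and a bound on the cost of forcing a few parts into the output. The algorithm covers labelings, directed spanning trees, cardinality-constrained sets, matchings and tours. It also handles dense interactions: it learns the Sherrington–Kirkpatrick model from its ground states in observed Gaussian fields, at every constant coupling strength, with or without hidden noise.

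## 1 Introduction

Parsers, taggers and graph matchers assemble an output from parts, such as arcs, labels or matched pairs. Once the parts interact, finding the best output is NP-hard in general. Standard training methods solve this problem many times. We ask whether the interactions can be learned from noisy labels without solving it at all.

Let $\mathcal Y$ be a family of subsets of $k$ parts. We identify an output $y\in\mathcal Y$ with its indicator vector. The parameter $w$ defines the second-order score

$$\theta_w(y)=\sum_p w_py_p+\sum_{p<q}w_{pq}y_py_q ,$$

where $w_{pq}=w_{qp}$ and $w_{pp}=0$. The input $x\in\mathbb R^k$ gives the local evidence for each part. For a function $\gamma:\mathcal Y\to\mathbb R$, the perturbed decoder is

$$f_w(x,\gamma)=\arg\max_{y\in\mathcal Y}\ \theta_w(y)+x\cdot y+\gamma(y), \tag{1}$$

with a fixed rule for ties. We observe independent pairs $(x,y)$ with $y=f_w(x,\gamma)$. The perturbation $\gamma$ is drawn afresh for each example. It is hidden, and its distribution is unknown. We write $\theta=\theta_w$ for the true score.

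Gaussian perturbations of the weights give the Gibbs decoder of McAllester [16]. Gumbel perturbations of the parts give perturb-and-MAP [19]. Independent Gumbel perturbations of all outputs give a conditional random field. The choice $\gamma=0$ gives ground states.

Honorio and Jaakkola [11] sought a principled training method that avoids maximization over $\mathcal Y$. They analyzed the maximum loss over a few random outputs. Their proof argues that, under their assumptions, this maximum equals one with high probability, so the resulting bound does not certify a small distortion. They also asked about other perturbation distributions and about MAP perturbation models.

We obtain a recovery guarantee for model (1). Consider two small patterns of parts that can be completed in the same ways. Forcing either pattern leaves the same hard residual problem, except that its input is shifted by a vector of interaction weights. We find that vector by minimizing a convex function. The gradient of this function is an average of observed labels, reweighted according to their inputs. The residual problem is never solved.

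The main difficulty is to show that this convex function is curved enough. Changing one part can rearrange the whole optimum, and we assume no decay of correlations. Section 2 gives the curvature bound, and Section 3 turns it into an algorithm. Section 4 verifies the assumptions, including for spin glasses on $v$ spins whose rows of couplings have $\ell_1$ norm of order $\sqrt v$.

## 2 From Local Changes to a Convex Screening Loss

A *pattern* is a set $P$ of parts, with indicator vector $1_P$. Its set of *completions* is

$$\mathcal Y_P=\{y\setminus P: P\subseteq y\in\mathcal Y\}.$$

A *swap* is a pair $(P,Q)$ with $|P|=|Q|$ and $\mathcal Y_P=\mathcal Y_Q\ne\emptyset$. Applying it to an output replaces $P$ by $Q$, or $Q$ by $P$.

An *inner swap* of $(P,Q)$ is a pair $(P',Q')$ of patterns disjoint from $P$ such that $(P\cup P',P\cup Q')$ is a swap. It acts on $\mathcal Y_P$ in the same way. Every completion in $\mathcal Y_P$ avoids $P\cup Q$, and hence so do $P'$ and $Q'$.

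**Assumption 1 (Local changes).** The learner has a list $\mathcal S$ of at most $M$ swaps. For each $(P,Q)\in\mathcal S$, it has one completion $z_0\in\mathcal Y_P$ and a list of at most $M$ inner swaps. The patterns $P,Q,P',Q'$ have at most $r$ parts each. Any two outputs are joined by at most $N$ swaps from $\mathcal S$. Any two elements of $\mathcal Y_P$ are joined by at most $N$ listed inner swaps. Here $r,M,N\ge1$.

We refer to all the swaps $(P,Q)$ and $(P\cup P',P\cup Q')$ above as *listed*. The next assumption says that the noise favors neither side of a listed swap.

**Assumption 2 (Exchangeable perturbation).** The function $\gamma$ is independent of the input and of the variables that generate it, and $\mathbb E\max_y|\gamma(y)|<\infty$. For every listed swap $(P,Q)$, the pair of random functions $(\gamma(P\cup\cdot),\gamma(Q\cup\cdot))$ on $\mathcal Y_P$ has the same law as the reversed pair.

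For $\xi\in\mathbb R^k$, let

$$V(\xi)=\max_{y\in\mathcal Y}\ \theta(y)+\gamma(y)+\xi\cdot y .$$

Let $V_P(\xi)$ be the same maximum over $y\supseteq P$. The *forcing cost* of $P$ is $\Delta_P=V-V_P$. Define $w_P\in\mathbb R^k$ by $(w_P)_q=\sum_{p\in P}w_{pq}$.

**Assumption 3 (Low forcing cost).** The learner knows a number $\lambda\ge2$ and a concave nondecreasing function $B:[0,\infty)\to[1,\infty)$ with the following properties. We have $\|w_P\|_2\le\lambda$ whenever $|P|\le r$. For each side $P$ of each listed swap,

$$\mathbb P[\Delta_P(x)>B(\ell)]\le e^{-\ell}\qquad\text{for all }\ell\ge0 .$$

**Assumption 4 (Smoothed inputs).** We have $x=\bar x+g$ and $\mathbb E x_p^2\le\lambda^2$ for all $p$. The vector $g$ is independent of $\bar x$. Its entries are independent, and are either all standard Gaussian ($\alpha=2$) or all standard logistic ($\alpha=1$). The learner either observes $g$, or can evaluate the density of $x$ up to a constant.

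For a shift $a\in\mathbb R^k$, define the weight $\rho_a=p_g(g-a)/p_g(g)$ if $g$ is observed, and $\rho_a=p_x(x-a)/p_x(x)$ otherwise. Here $p_g$ and $p_x$ denote densities. The function

$$\Phi(a)=\mathbb E\,V(x+a)$$

is convex, and Lemma 1 shows that

$$\mathbb E[\rho_a\,y]\ \text{ is a subgradient of }\Phi\text{ at }a. \tag{2}$$

Thus the data provide stochastic gradients of an expected optimal value that we may be unable to compute.

Fix $(P,Q)\in\mathcal S$. Let $U$ be the set of parts outside $P\cup Q$. Let $\mathcal B$ be the set of vectors supported on $U$ with Euclidean norm at most $\lambda$. For $T>0$, the *screening loss* is

$$L(u)=\Phi(T1_P-u)+\Phi(T1_Q+u),\qquad u\in\mathcal B. \tag{3}$$

Write $|_U$ for the operation that zeroes the coordinates outside $U$, and put

$$u^*=\tfrac12(w_P-w_Q)|_U,\qquad c=\tfrac12(w_P+w_Q)|_U .$$

When $T$ is large, the first term of (3) forces $P$ and the second forces $Q$. The remaining parts then see the inputs $x+c-(u-u^*)$ and $x+c+(u-u^*)$. By convexity, the sum is smallest when these inputs coincide, that is, at $u=u^*$.

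The following theorem makes this quantitative. Define

$$T_0=2B(6\lambda^2),\qquad A=2rT_0+2\lambda\sqrt k,\qquad K(T)=\exp(2rT^\alpha+\lambda^2).$$

**Theorem 1.** *Suppose Assumptions 1–4 hold. Let $\ell\ge6\lambda^2$, $T=2B(\ell)$ and $\tau=T_0e^{\lambda^2/2-\ell}$. For every $(P,Q)\in\mathcal S$, every listed inner swap $(P',Q')$ of it, and every $u\in\mathcal B$,*

$$\big|(u-u^*)\cdot(1_{P'}-1_{Q'})\big|^4\le 64A^6K(T_0)\,\big(L(u)-L(u^*)+2\tau\big).$$

(All proofs are in Appendix A.)

The factor on the right depends on $T_0$ and not on $T$. We can therefore reduce the bias $\tau$ without weakening the curvature bound. The proof achieves this by forcing the inner swap with only constant probability, and using exchangeability to rule out cancellation by the noise.

## 3 From the Screening Loss to a One-Pass Algorithm

For $\varepsilon,\delta\in(0,1)$, set

$$\varepsilon_0=\frac{\varepsilon}{12N^2},\qquad \nu=\frac{\varepsilon_0^4}{64A^6K(T_0)},\qquad \ell=6\lambda^2+\log\frac{8MT_0}{\delta\nu},\qquad T=2B(\ell). \tag{4}$$

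**Algorithm 1.** The input is $2n$ examples. Steps 1 and 2 run in parallel for all $(P,Q)\in\mathcal S$.

1. *Slope.* Start at $u_1=0$. On example $m=1,\dots,n$, update
$$u_{m+1}=\Pi_{\mathcal B}\Big(u_m-\frac{\lambda}{\sqrt{2kK(T)n}}\,\big(\rho_{T1_Q+u_m}-\rho_{T1_P-u_m}\big)\,y|_U\Big),$$
where $\Pi_{\mathcal B}$ is Euclidean projection. Let $\hat u$ be the average of $u_1,\dots,u_n$.

2. *Offset.* Let $a_s=(1-s)(T1_Q+\hat u)+s(T1_P-\hat u)$. For each of the other $n$ examples, draw $s$ uniformly from $[0,1]$ and compute
$$X=\rho_{a_s}\,(a_1-a_0)\cdot y-x\cdot(1_P-1_Q).$$
Let $\hat b$ be the average of these values.

3. *Assembly.* Return any $\hat w$ that satisfies the following linear constraints for all $(P,Q)\in\mathcal S$ and all their listed inner swaps:
$$|\theta_{\hat w}(P\cup z_0)-\theta_{\hat w}(Q\cup z_0)-\hat b-2\hat u\cdot z_0|\le4N\varepsilon_0,$$
$$|(\hat w_P-\hat w_Q-2\hat u)\cdot(1_{P'}-1_{Q'})|\le2\varepsilon_0 .$$

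**Theorem 2.** *Suppose Assumptions 1–4 hold and $n\ge K(T)e^{3\ell}$. With probability at least $1-\delta$, Algorithm 1 returns $\hat w$ such that*

$$\max_{y,y'\in\mathcal Y}\big|(\theta_{\hat w}-\theta_w)(y)-(\theta_{\hat w}-\theta_w)(y')\big|\le\varepsilon. \tag{5}$$

*It uses $O(nMk)$ arithmetic operations, $O(nM)$ evaluations of weights, and one linear program with $O(k^2)$ variables and $O(M^2)$ constraints.*

*In particular, let $r$ be constant, let $M$ and $N$ be polynomial in $k$, and suppose that*

$$\lambda^2=O(\log k),\qquad B(s)^\alpha=O(s+\log k)\ \text{ uniformly in }s\ge0. \tag{6}$$

*Then the number of examples and the running time are polynomial in $k$, $1/\varepsilon$ and $1/\delta$.*

The guarantee (5) covers all outputs, including those far from every training label. The degree of the polynomial depends on the constants in (6).

**Inference on Test Data.** An output that is within $\eta$ of optimal under $\hat w$ is within $\eta+\varepsilon$ of optimal under $w$. Any additive guarantee for an approximate decoder therefore transfers to the true score. For exact inference, the outputs themselves agree.

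**Corollary 1.** *Suppose (5) holds. Let $x$ be a fresh input, and let $\gamma'$ be any perturbation independent of $(\bar x,g)$, possibly zero. Then*

$$\mathbb P[f_{\hat w}(x,\gamma')\ne f_w(x,\gamma')]\le k\varepsilon .$$

*Hence, for every distortion function with values in $[0,1]$, the expected distortions of these two decoders differ by at most $k\varepsilon$.*

## 4 Examples

### 4.1 Examples for the Local Changes Assumption

**Claim 1.** *Each family below satisfies Assumption 1, with $r\le3$ and with $M,N$ polynomial in $k$.*

| Outputs | Parts | $P$ | $Q$ |
|---|---|---|---|
| Labelings of $v$ sites | (site, label) | $(i,a)$ | $(i,b)$ |
| Sets of a fixed size | (element, in or out) | $(i,\text{in}),(j,\text{out})$ | $(i,\text{out}),(j,\text{in})$ |
| Perfect matchings of $K_{v,v}$ | edges | $ia,\ jb$ | $ib,\ ja$ |
| Directed spanning trees on $\{0,\dots,v\}$ with root $0$ | arcs | $0\to a,\ a\to i$ | $0\to a,\ 0\to i$ |
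| Directed tours on $v\ge7$ nodes | arcs | $a\to b\to c\to d$ | $a\to c\to b\to d$ |

### 4.2 Examples for the Exchangeable Perturbation Assumption

**Claim 2.** *Let $\gamma(y)=\sum_{S\subseteq y}\eta_S$. Suppose the $\eta_S$ are integrable, mutually independent, and independent of $(\bar x,g)$. If the law of $\eta_S$ depends only on $|S|$, then Assumption 2 holds. For labelings, the law may instead depend on the set of sites that $S$ involves.*

These laws need not be symmetric, and the perturbation may have higher order than the score.

### 4.3 Examples for the Low Forcing Cost Assumption

**Claim 3 (Lipschitz scores).** *For the families in Claim 1, let $\Lambda$ be the Lipschitz constant of $\theta+\gamma$ on $\mathcal Y$ in Hamming distance. Each side $P$ of a listed swap satisfies $\Delta_P(x)\le12r(\Lambda+\|x\|_\infty)$.*

For instance, let $\|\bar x\|_\infty$ and $\max_p(|w_p|+\sum_q|w_{pq}|)$ be $O(\sqrt{\log k})$. Perturb each part by independent noise. A union bound over the parts gives (6) for Gaussian inputs with standard Gaussian noise. It also gives (6) for logistic inputs with standard Gumbel noise. For labelings, the same holds if we also perturb the edge tables of a graph of bounded degree, with a bounded number of labels.

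The next claim needs no such $\ell_1$ bound on the random part of the couplings. Consider labelings $\sigma\in\{\pm1\}^v$ with $v\ge2$, and write $\sigma_S=\prod_{i\in S}\sigma_i$. Let

$$\theta(\sigma)=h\cdot\sigma+\sum_{i<j}(J^0_{ij}+J_{ij})\sigma_i\sigma_j,\qquad \gamma(\sigma)=\sum_S\eta_S\sigma_S+t\,\Gamma(\sigma).$$

Here $t\ge0$, and the $\Gamma(\sigma)$ are independent standard Gumbel variables. The matrix $J$ is drawn once and then fixed for all examples. A variable $Z$ has *variance proxy* $s^2$ if $\mathbb Ee^{aZ}\le e^{a^2s^2/2}$ for all real $a$.

**Claim 4 (Dense random couplings).** *Suppose that:*

- *$|h_i|+\sum_j|J^0_{ij}|\le\omega$ for every $i$;*
- *the $J_{ij}$ and $\eta_S$ are symmetric, mutually independent, and independent of $\Gamma$, and all of these are independent of $(\bar x,g)$;*
- *for every $i$, the variance proxies of the $J_{ij}$ and of the $\eta_S$ with $S\ni i$ sum to at most $\beta^2$;*
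- *$\mathbb P[|x_p|>b(\ell)]\le e^{-\ell}$ for all $p$ and $\ell\ge0$, where $b\ge1$ is concave and nondecreasing.*

*Then Assumption 2 holds. With probability at least $1-1/v$ over $J$, the tail bound in Assumption 3 holds with*

$$B(\ell)=4\omega+4b(\ell')+8\beta\sqrt{\ell'}+2t\ell',\qquad \ell'=2\ell+5+3\log v .$$

**Corollary 2 (Sherrington–Kirkpatrick ground states).** *Fix any $\beta>0$, and let the $J_{ij}$ be independent $N(0,\beta^2/v)$ variables. Each example consists of a field $H\sim N(0,I_v)$ and the state*

$$\arg\max_{\sigma\in\{\pm1\}^v}\ \sum_{i<j}J_{ij}\sigma_i\sigma_j+H\cdot\sigma+\sum_S\eta_S\sigma_S .$$

*The hidden $\eta_S$ are independent and symmetric, with unknown laws. Their variance proxies sum to at most $\beta^2$ at each spin, and they may be zero.*

*With probability $1-O(1/v)$ over $J$, the following holds. With probability at least $1-\delta$, all couplings are recovered to accuracy $\varepsilon$ using $C_\beta\,(v/\varepsilon\delta)^{O(1+\beta^4)}$ examples and time.*

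For standard logistic inputs, Claim 4 gives (6) for these couplings throughout the range $\beta=O(\sqrt{\log v})$, and at every temperature $0\le t\le O(1)$. The learner needs only an upper bound on $t$.

## 5 Discussion

**Computational Complexity of the Inference Problem.** Our assumptions do not make inference easy.

**Claim 5.** *There is a family of binary labeling models with $x\sim N(0,I)$ and $\gamma=0$, satisfying Assumptions 1–4 and (6), for which computing $f_w(x,0)$ with probability $0.9$ over $x$ is NP-hard under randomized reductions.*

In the other direction, exponential dependence on $\lambda^2$ is necessary for (5), even with unlimited computation.

**Claim 6.** *Let $x\sim N(0,I)$, $\gamma=0$ and $J>0$. Distinguishing the scores $J\sigma_1\sigma_2$ and $(J+1)\sigma_1\sigma_2$ with probability $2/3$ requires at least $e^{2J^2}/3$ examples.*

**Previous Work.** The closest setting is that of Sontag, Meshi, Jaakkola and Globerson [20]. They require each label to beat its single-site modifications, and prove consistency for noise-free pairwise models with sufficiently rich inputs. Local optimality is also the basis of the spin-glass study in [14], and of the solver-free method for linear programs in [3]. With hidden perturbations, the true parameter violates these constraints.

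Perturbation models are usually trained with an inference oracle [5, 9, 19]. Their failure to inherit Markov properties is discussed in [9]. Pseudo-likelihood trains a different, local perturbation model [4]. Ghoshal and Honorio [10] give a polynomial-time method under an assumption on the proposal distribution. With high probability, it must produce higher-scoring outputs whenever the label is not optimal. Such a proposal decides optimality, which we never need to do.

Given Gibbs samples, graphical models of bounded width can be learned without inference [6, 12, 21]. Chandrasekaran and Klivans [7] learn the Sherrington–Kirkpatrick model in polynomial time up to inverse temperature $\sqrt{\log v}$. These results need no observed fields, so ours does not subsume them. They rely on the Gibbs form of the conditional distributions, which ground states and general perturbation models lack.

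Several of our ingredients are known:

- Cancelling interactions by minimizing a convex function is the interaction screening idea of Vuffray, Misra, Lokhov and Chertkov [21]. Their objective uses the exponential form of the label distribution. Ours uses the input distribution.
- Forcing a choice with an extreme covariate, and integrating over that covariate, are standard identification devices in econometrics [8, 15]. Fox and Lazzati [8] apply large-support covariates to interactions between goods. We force only a constant number of parts and prove finite-sample bounds while all other parts remain free.
- The gradient of an expected optimal value is the expected choice [17].
- Corollary 1 is an isolation argument as in [2], and the concentration step in Claim 4 follows [13].

To our knowledge, the loss (3), its curvature bound, and the resulting learning guarantees are new.

**Concluding Remarks.** The result has three main limitations. The input density must be known, or its perturbation recorded. The score must be second order, because forcing a pattern in a higher-order model changes more than the inputs of the residual problem. Finally, the exponents are large, and we make no claim of practical efficiency. It would be interesting to know whether the exponent in Corollary 2 can be made independent of $\beta$.

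## References

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 2000.

[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Computing*, 2006.

[3] S. Berden, A. İ. Mahmutoğulları, D. Tsouros and T. Guns. Solver-free decision-focused learning for linear optimization problems. *NeurIPS*, 2025.

[4] G. Bertasius, Q. Liu, L. Torresani and J. Shi. Local perturb-and-MAP for structured prediction. *AISTATS*, 2017.

[5] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert and F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.

[6] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

[7] G. Chandrasekaran and A. Klivans. Learning the Sherrington–Kirkpatrick model even at low temperature. arXiv:2411.11174, 2024.

[8] J. Fox and N. Lazzati. A note on identification of discrete choice models for bundles and binary games. *Quantitative Economics*, 2017.

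[9] A. Gane, T. Hazan and T. Jaakkola. Learning with maximum a-posteriori perturbation models. *AISTATS*, 2014.

[10] A. Ghoshal and J. Honorio. Learning maximum-a-posteriori perturbation models for structured prediction in polynomial time. *ICML*, 2018.

[11] J. Honorio and T. Jaakkola. Structured prediction: from Gaussian perturbations to linear-time principled algorithms. *UAI*, 2016.

[12] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[13] A. Kontorovich. Concentration in unbounded metric spaces and algorithmic stability. *ICML*, 2014.

[14] S. Kuva, O. Kinouchi and N. Caticha. Learning a spin glass: determining Hamiltonians from metastable states. arXiv:cond-mat/9712177, 1997.

[15] A. Lewbel. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *J. Econometrics*, 2000.

[16] D. McAllester. Generalization bounds and consistency for structured labeling. In *Predicting Structured Data*, 2007.

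[17] D. McFadden. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*, 1981.

[18] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optimization*, 2009.

[19] G. Papandreou and A. Yuille. Perturb-and-MAP random fields. *ICCV*, 2011.

[20] D. Sontag, O. Meshi, T. Jaakkola and A. Globerson. More data means less inference: a pseudo-max approach to structured learning. *NIPS*, 2010.

[21] M. Vuffray, S. Misra, A. Lokhov and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NIPS*, 2016.

## Appendix A: Detailed Proofs

### A.1 Proof of Theorem 1

We need four lemmas. The first describes the weights.

**Lemma 1.** *For every nonnegative or bounded measurable $F$, we have $\mathbb E[\rho_aF(x,\gamma)]=\mathbb EF(x+a,\gamma)$. Moreover, (2) holds and*

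$$\log\mathbb E\rho_a^2\le\sum_p\min(a_p^2,|a_p|^\alpha).$$

*In particular, $\mathbb E\rho_a^2\le e^{\|a\|_2^2}$. Also, $\mathbb E\rho_a^2\le K(T)$ whenever some set of at most $2r$ coordinates of $a$ lies in $[0,T]$ and the remaining coordinates have Euclidean norm at most $\lambda$.*

*Proof.* The first identity is a change of variables. The maximizer $f_w(x+a,\gamma)$ is a subgradient of $V$ at $x+a$. Taking expectations gives (2).

Suppose $g$ is observed, and let $\varphi$ be the density of one of its entries. For both distributions, $-(\log\varphi)''\le1$. Hence

$$\varphi(z-s)^2/\varphi(z)\le e^{s^2}\varphi(z-2s),$$

and the left side integrates to at most $e^{s^2}$. In the logistic case we also have $|(\log\varphi)'|\le1$, so it integrates to at most $e^{|s|}$. Multiplying over coordinates proves the bound.

The weight based on $p_x$ is the conditional expectation, given $x$, of the weight based on $p_g$. Jensen's inequality covers that case. ∎

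Fix $(P,Q)\in\mathcal S$. For $R\in\{P,Q\}$, define the value of the residual problem

$$F_R(\xi)=\max_{z\in\mathcal Y_P}\ \theta(z)+\gamma(R\cup z)+\xi\cdot z .$$

It depends only on $\xi|_U$. By Assumption 2, we may define

$$\Psi(d)=\mathbb EF_P(x+c+d)=\mathbb EF_Q(x+c+d),\qquad G(d)=\Psi(d)+\Psi(-d)-2\Psi(0).$$

The function $G$ is convex and nonnegative, and $G(0)=0$.

**Lemma 2.** *Let $\ell,T,\tau$ be as in Theorem 1. For $u\in\mathcal B$ and $d=u-u^*$, there are $e_P,e_Q\in[0,\tau]$ such that*

$$\begin{aligned}
\Phi(T1_P-u)&=T|P|+\theta(P)+\mathbb Ex\cdot1_P+\Psi(-d)+e_P,\\
\Phi(T1_Q+u)&=T|Q|+\theta(Q)+\mathbb Ex\cdot1_Q+\Psi(d)+e_Q .
\end{aligned}$$

*Proof.* For $z\in\mathcal Y_P$ we have $\theta(P\cup z)=\theta(P)+\theta(z)+w_P\cdot z$. Also, $w_P-u=c-d$ on $U$. Therefore

$$V_P(x+T1_P-u)=T|P|+\theta(P)+x\cdot1_P+F_P(x+c-d).$$

An output that does not contain $P$ gains at most $T(|P|-1)$ from the shift $T1_P$. Hence

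$$0\le(V-V_P)(x+T1_P-u)\le(\Delta_P(x-u)-T)_+ .$$

Let $e_P$ be the expectation of the middle expression. Lemma 1 and the Cauchy–Schwarz inequality give

$$e_P\le e^{\lambda^2/2}\big(\mathbb E(\Delta_P(x)-T)_+^2\big)^{1/2}.$$

Since $B$ is concave and positive, $B(s)/s$ is nonincreasing. Thus $\mathbb P[\Delta_P(x)>(2+s)B(\ell)]\le e^{-(2+s)\ell}$ for $s\ge0$. It follows that

$$\mathbb E(\Delta_P(x)-T)_+^2\le B(\ell)^2\int_0^\infty2s\,e^{-(2+s)\ell}\,ds=2\big(B(\ell)/\ell\big)^2e^{-2\ell}.$$

Finally, $\sqrt2\,B(\ell)/\ell\le\sqrt2\,B(6\lambda^2)/(6\lambda^2)\le T_0$, so $e_P\le\tau$. The argument for $Q$ is the same, using $w_Q+u=c+d$ on $U$. ∎

The next lemma is deterministic. It says that if a convex function has little curvature in direction $d$, then its slope in that direction cannot vary much.

**Lemma 3.** *Let $F:\mathbb R^k\to\mathbb R$ be convex, with subgradients in $[0,1]^k$. For $d\in\mathbb R^k$, put*

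$$\psi(\xi)=F(\xi+d/2)-F(\xi-d/2),\qquad D(\xi)=F(\xi+d)+F(\xi-d)-2F(\xi).$$

*Then $0\le D\le\|d\|_1$. Along any segment $\xi_s=(1-s)\xi_0+s\xi_1$,*

$$\big(\psi(\xi_1)-\psi(\xi_0)\big)^2\le2\|\xi_1-\xi_0\|_1\int_0^1D(\xi_s)\,ds .$$

*Proof.* Mollification preserves the hypotheses and approximates $F$ uniformly, so we may assume $F$ is smooth. The bounds on $D$ follow from convexity and the identity

$$D(\xi)=\int_0^1d\cdot\big(\nabla F(\xi+td)-\nabla F(\xi-td)\big)\,dt .$$

Let $a=\xi_1-\xi_0$, and define the positive semidefinite matrix

$$W=\int_0^1\!\int_{-1/2}^{1/2}\nabla^2F(\xi_s+td)\,dt\,ds .$$

Then $\psi(\xi_1)-\psi(\xi_0)=a^\top Wd$, whose square is at most $(a^\top Wa)(d^\top Wd)$. Integrating first in $s$ gives $a^\top Wa\le\|a\|_1$.

For the other factor, fix $s$ and let $\phi(t)=F(\xi_s+td)$. By convexity,

$$\phi'(\tfrac12)-\phi'(-\tfrac12)\le2\big[\phi(1)-\phi(\tfrac12)+\phi(-1)-\phi(-\tfrac12)\big]\le2D(\xi_s).$$

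Hence $d^\top Wd\le2\int_0^1D(\xi_s)\,ds$. ∎

**Lemma 4.** *Let $(P',Q')$ be a listed inner swap. Let $d$ be supported on $U$ with $\|d\|_1\le1$, and put $\mu=d\cdot(1_{P'}-1_{Q'})$. Then*

$$\mu^4\le64A^2K(T_0)\,G(d).$$

*Proof.* Define $\psi$ and $D$ as in Lemma 3, with $F=F_P$. Let $U'=U\setminus(P'\cup Q')$, and set

$$u'=\tfrac12(w_{P'}-w_{Q'})|_{U'},\qquad c'=\tfrac12(w_{P'}+w_{Q'})|_{U'},$$

$$a_1=T_01_{P'}-u',\qquad a_0=T_01_{Q'}+u' .$$

Let $a_s=(1-s)a_0+sa_1$ and $\xi_s=x+c+a_s$.

*Step 1: both sides of the inner swap are forced with constant probability.* Let $\mathcal E$ be the event

$$\Delta_{P\cup P'}(x-u^*-u')\le T_0/2\qquad\text{and}\qquad\Delta_{P\cup Q'}(x-u^*+u')\le T_0/2 .$$

Both shifts have norm at most $2\lambda$, and $T_0/2=B(6\lambda^2)$. By Lemma 1 and Cauchy–Schwarz, each condition fails with probability at most

$$\big(e^{4\lambda^2}e^{-6\lambda^2}\big)^{1/2}=e^{-\lambda^2}\le1/8 .$$

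Thus $\mathbb P[\mathcal E]\ge3/4$.

Up to a term independent of $z$, the objective of $F_P(x+c-u')$ at $z$ is the perturbed score of $P\cup z$ at input $x-u^*-u'$. On $\mathcal E$, requiring $z\supseteq P'$ therefore loses at most $T_0/2$. The shift $T_01_{P'}$ gives these completions an advantage of at least $T_0$ over all others. A further shift $e=\pm d/2$ changes any comparison by at most $1/2$.

Since $T_0\ge2$, on $\mathcal E$ the maximum in $F_P(\xi_1+e)$ is attained at a completion containing $P'$. Likewise, the maximum in $F_P(\xi_0+e)$ is attained at one containing $Q'$.

*Step 2: the slopes at the two ends differ.* For $R\in\{P',Q'\}$, define

$$Y_R(e)=\max_{z\in\mathcal Y_{P\cup P'}}\ \theta(z)+\gamma(P\cup R\cup z)+(x+c+c'+e)\cdot z ,$$

and let $Z_R=Y_R(d/2)-Y_R(-d/2)$.

On $U'$ we have $w_{P'}-u'=w_{Q'}+u'=c'$. Hence, on $\mathcal E$ and for $e=\pm d/2$,

$$\begin{aligned}
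F_P(\xi_1+e)&=\theta(P')+(\xi_1+e)\cdot1_{P'}+Y_{P'}(e),\\
F_P(\xi_0+e)&=\theta(Q')+(\xi_0+e)\cdot1_{Q'}+Y_{Q'}(e).
\end{aligned}$$

Subtracting shows that, on $\mathcal E$,

$$\psi(\xi_1)-\psi(\xi_0)=\mu+Z_{P'}-Z_{Q'} .$$

Apply Assumption 2 to the swap $(P\cup P',P\cup Q')$. It shows that $Z_{P'}-Z_{Q'}$ has a symmetric distribution, without conditioning on $\mathcal E$. So $\mu(Z_{P'}-Z_{Q'})\ge0$ with probability at least $1/2$.

This event and $\mathcal E$ hold together with probability at least $1/4$, and then $|\psi(\xi_1)-\psi(\xi_0)|\ge|\mu|$. Therefore

$$\mathbb E\big(\psi(\xi_1)-\psi(\xi_0)\big)^2\ge\mu^2/4. \tag{7}$$

*Step 3: transfer the curvature to the center.* We have $0\le D\le1$ and $\mathbb ED(x+c)=G(d)$. By Lemma 1 and Cauchy–Schwarz,

$$\mathbb ED(\xi_s)=\mathbb E[\rho_{a_s}D(x+c)]\le\sqrt{K(T_0)\,G(d)} .$$

Also, $\|\xi_1-\xi_0\|_1\le2rT_0+2\lambda\sqrt k=A$. Lemma 3 and (7) now give $\mu^2/4\le2A\sqrt{K(T_0)G(d)}$. ∎

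*Proof of Theorem 1.* Let $d=u-u^*$. Applying Lemma 2 at $u$ and at $u^*\in\mathcal B$ gives

$$G(d)\le L(u)-L(u^*)+2\tau. \tag{8}$$

We have $\|d\|_1\le2\lambda\sqrt k\le A$, and convexity gives $G(d/A)\le G(d)$. Lemma 4, applied to $d/A$, yields

$$|d\cdot(1_{P'}-1_{Q'})|^4\le64A^6K(T_0)\,G(d). \tag{9}$$

Together, (8) and (9) prove the theorem. ∎

### A.2 Proof of Theorem 2

Write $K=K(T)$. The choices in (4) imply

$$e^{-\ell}\le\tau\le\frac{\delta\nu}{8M}\le\varepsilon_0,\qquad \frac{4A^2}{\varepsilon_0^2}\le\frac1\nu\le e^\ell. \tag{10}$$

Fix $(P,Q)\in\mathcal S$ and put $d=\hat u-u^*$.

**Bounding the Slope Error.** Let $q_m=(\rho_{T1_Q+u_m}-\rho_{T1_P-u_m})\,y|_U$. Given the past, its expectation is a subgradient of $L$ at $u_m$, by (2). The weights are nonnegative, so Lemma 1 gives $\mathbb E\|q_m\|_2^2\le2kK$.

With step size $\eta=\lambda/\sqrt{2kKn}$, the usual inequality for projected steps [18] is

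$$\|u_{m+1}-u^*\|_2^2\le\|u_m-u^*\|_2^2-2\eta\,q_m\cdot(u_m-u^*)+\eta^2\|q_m\|_2^2 .$$

Take expectations, sum over $m$, and use the convexity of $L$. This gives

$$\mathbb EL(\hat u)-L(u^*)\le\lambda\sqrt{2kK/n}\le Ae^{-3\ell/2}\le e^{-\ell}.$$

By (8) and (10), $\mathbb EG(d)\le3\delta\nu/(8M)$. Since $G\ge0$, Markov's inequality shows that $G(d)\le\nu$ except with probability $\delta/(2M)$. On that event, (9) gives

$$|d\cdot(1_{P'}-1_{Q'})|\le\varepsilon_0\quad\text{for every listed inner swap}. \tag{11}$$

By Assumption 1, this implies

$$|d\cdot(z-z')|\le N\varepsilon_0\quad\text{for all }z,z'\in\mathcal Y_P. \tag{12}$$

**Bounding the Offset Error.** Condition on $\hat u$. Integrating the subgradient (2) along the segment from $a_0$ to $a_1$, and then using Lemma 2, gives

$$\begin{aligned}
\mathbb EX&=\Phi(a_1)-\Phi(a_0)-\mathbb Ex\cdot(1_P-1_Q)\\
&=\theta(P)-\theta(Q)+\Psi(-d)-\Psi(d)+e_P-e_Q .
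\end{aligned}$$

Since $T\le\ell T_0$, we have $\|a_1-a_0\|_1\le A\ell$. The variable $x\cdot(1_P-1_Q)$ has second moment at most $(2r\lambda)^2\le(A\ell)^2$. Hence $\mathbb EX^2\le4KA^2\ell^2$. Chebyshev's inequality, (10) and $\ell^2\le e^\ell$ give

$$\mathbb P\big[|\hat b-\mathbb EX|>\varepsilon_0\big]\le\frac{4A^2\ell^2}{\varepsilon_0^2}\,e^{-3\ell}\le e^{-\ell}\le\frac\delta{2M}.$$

A union bound shows that, with probability at least $1-\delta$, both (11) and $|\hat b-\mathbb EX|\le\varepsilon_0$ hold for all swaps in $\mathcal S$. We assume this from now on.

For every $\xi$, the difference $F_P(\xi+d)-F_P(\xi-d)$ lies between the minimum and the maximum of $2d\cdot z$ over $z\in\mathcal Y_P$. By (12), every $z\in\mathcal Y_P$ therefore satisfies

$$|\Psi(d)-\Psi(-d)-2d\cdot z|\le2N\varepsilon_0 .$$

Since $\theta(P\cup z)-\theta(Q\cup z)=\theta(P)-\theta(Q)+2u^*\cdot z$, we conclude that

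$$|\theta(P\cup z)-\theta(Q\cup z)-\hat b-2\hat u\cdot z|\le\varepsilon_0+\tau+2N\varepsilon_0\le4N\varepsilon_0. \tag{13}$$

**Assembling the Score.** By (11) and (13), the true parameter satisfies the constraints in Step 3. Let $\hat w$ be any solution, and put $E=\theta_{\hat w}-\theta_w$.

For a swap $(P,Q)\in\mathcal S$, consider the function $z\mapsto E(P\cup z)-E(Q\cup z)$. Because $w$ and $\hat w$ both satisfy the constraints, its absolute value at $z_0$ is at most $8N\varepsilon_0$. For the same reason, each listed inner swap changes it by at most $4\varepsilon_0$. Its absolute value is therefore at most $12N\varepsilon_0$ on all of $\mathcal Y_P$.

Any two outputs are joined by at most $N$ swaps from $\mathcal S$. Thus $|E(y)-E(y')|\le12N^2\varepsilon_0=\varepsilon$, which is (5).

The operation count follows from the description of the algorithm. Under (6), we have $T_0^\alpha=O(\log k)$. Then (4) gives $\ell=O(\log(k/\varepsilon\delta))$, and (6) gives $T^\alpha=O(\log(k/\varepsilon\delta))$. Hence $K(T)e^{3\ell}$ is polynomial. ∎

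### A.3 Proof of Corollary 1

Suppose the two decoders disagree on a part $p$. By (5), the best output containing $p$ and the best output omitting $p$ then have true perturbed scores within $\varepsilon$ of each other.

Given all variables except $g_p$, the difference of these two scores is $g_p$ plus a constant. The density of $g_p$ is at most $1/2$, so this event has probability at most $\varepsilon$. A union bound over $p$ completes the proof. ∎

### A.4 Proof of Claim 1

For labelings, sets and matchings, both patterns leave the same smaller instance of the same family. As inner swaps we list the swaps of that instance. In these families, any two outputs are joined by at most $k$ swaps, each correcting a disagreement.

For trees, the completions of either pattern are the acyclic assignments of parents to the nodes outside $R=\{0,a,i\}$. Every tree other than the star centered at $0$ has a node of depth two, and a swap attaches that node to $0$. So every tree is within $v$ swaps of the star.

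As inner swaps for trees, we list

- $(\{b\to j\},\{0\to j\})$ for $b\in\{a,i\}$ and $j\notin R$;
- $(\{0\to b,\ b\to j\},\{0\to b,\ 0\to j\})$ for distinct $b,j\notin R$.

In each case both sides enlarge $R$ by the same nodes, so they have the same completions. Unless all nodes outside $R$ have parent $0$, one of these inner swaps increases the number that do. Thus $N=2v$ suffices.

For tours, the completions of either pattern are the paths from $d$ to $a$ through all remaining nodes. Merging $a,b,c,d$ identifies them with tours on $v-3\ge4$ nodes, whose swaps we list as inner swaps. A swap transposes two adjacent nodes, and $v^2$ such transpositions join any two cyclic orders.

All the lists have polynomial length, and in each case a completion is easy to construct. ∎

### A.5 Proof of Claim 2

For a swap $(P,Q)$, choose an involution of the parts that exchanges $P\setminus Q$ with $Q\setminus P$ and fixes all other parts. It exchanges $P\cup z$ with $Q\cup z$ for every completion $z$. It also preserves the joint law of the coefficients $\eta_S$ that these outputs involve.

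For labelings, the involution exchanges two labels at one site. It therefore preserves the set of sites involved in each $S$. ∎

### A.6 Proof of Claim 3

We show that any output can be made to contain $P$ by changing at most $6|P|\le12r$ parts. Applying this to the optimal output proves the claim.

- For labelings, overwrite the specified labels.
- For sets, overwrite the specified elements. Then restore the cardinality by toggling at most $|P|$ other elements.
- For matchings, insert each required edge by exchanging two partners.
- For trees, each side of a listed swap is a subtree containing the root. Overwriting the corresponding parents leaves a spanning tree.
- For tours, $P$ is a union of disjoint paths. Traverse each path, moving each node to the position just after its required predecessor. Each move changes at most six arcs and preserves the required arcs already placed. ∎

### A.7 Proof of Claim 4

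Flipping one spin preserves the law of $\gamma$. Every listed swap flips one spin, so Assumption 2 holds.

For now, let $J$ be random along with $x$ and $\gamma$. Fix $i\ne j$. For signs $\pi,\pi'$, let $V^{\pi\pi'}$ be the optimum subject to $\sigma_i=\pi$ and $\sigma_j=\pi'$. Let $R_{ij}$ be the range of these four values. It bounds the forcing cost of every pattern on these two sites. It is at most twice the largest of the four absolute differences that correspond to flipping one spin.

Consider $V^{+\pi'}-V^{-\pi'}$. Write $\operatorname{smax}\phi=t\log\sum e^{\phi/t}$, interpreted as $\max\phi$ when $t=0$. By max-stability of the Gumbel distribution, our difference equals the corresponding difference of two $\operatorname{smax}$ values without $\Gamma$, plus $t$ times a standard logistic variable.

Deleting the terms with $x_{i,\pm}$, $h_i$ and row $i$ of $J^0$ changes this difference by at most $|x_{i,+}|+|x_{i,-}|+2\omega$. What remains has the form

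$$C=\operatorname{smax}(\phi_0+\phi_1)-\operatorname{smax}(\phi_0-\phi_1).$$

Here $\phi_1$ is linear in the variables $J_{il}$ and $\eta_S$ with $S\ni i$, with coefficients $\pm1$. The function $\phi_0$ does not involve these variables.

Condition on $\phi_0$. Then $C$ is an odd function of independent symmetric variables, so it has mean zero. It is also $2$-Lipschitz in each of them.

Reveal these variables one at a time. Let $Z$ be one of them, with proxy $s^2$, and let $Z'$ be an independent copy. By Jensen's inequality and symmetrization, the corresponding martingale increment has conditional moment generating function at $a$ at most

$$\mathbb E\cosh\big(2a(Z-Z')\big)\le e^{4a^2s^2}.$$

Thus $\mathbb Ee^{aC}\le e^{4a^2\beta^2}$, and $\mathbb P[|C|>4\beta\sqrt m]\le2e^{-m}$ for every $m>0$.

A standard logistic variable exceeds $m$ in absolute value with probability at most $2e^{-m}$. A union bound over the four differences and the four input coordinates gives

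$$\mathbb P\big[R_{ij}>4\omega+4b(m)+8\beta\sqrt m+2tm\big]\le20e^{-m}\le e^{3-m}.$$

Take $m=2q+3+3\log v$ for an integer $q\ge1$. By Markov's inequality, the conditional probability of this event given $J$ exceeds $e^{-q}$ with probability at most $e^{-q}v^{-3}$. Summing over $q$ and over pairs $\{i,j\}$ gives at most $1/v$.

For every $J$ outside this exceptional set and every $\ell>0$, choosing $q=\lceil\ell\rceil$ proves the stated tail bound. ∎

### A.8 Proof of Corollary 2

The learner draws an independent $H'\sim N(0,I_v)$ and sets $x_{i,\pm}=(H'_i\pm H_i)/\sqrt2$. These inputs are independent standard Gaussians. Up to a term independent of $\sigma$, we have $\sum_ix_{i,\sigma_i}=H\cdot\sigma/\sqrt2$. After dividing the objective by $\sqrt2$, the examples therefore follow model (1).

Gaussian concentration gives $\max_i\|J_i\|_2\le2\beta$ except with probability $ve^{-v/2}$. Together with Claim 4, this allows

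$$\lambda=O(1+\beta),\qquad B(s)=O\big((1+\beta)\sqrt{s+\log v}\big).$$

Substituting in (4), with accuracy $\varepsilon/2$, gives

$$\log\big(K(T)e^{3\ell}\big)=O\big(1+\beta^6+(1+\beta^4)\log(v/\varepsilon\delta)\big).$$

Finally, $J_{ij}/\sqrt2$ is the coefficient of $\sigma_i\sigma_j$ in the score. Every nonconstant Fourier coefficient of a function on $\{\pm1\}^v$ is bounded by the range of that function. Hence (5) gives all couplings to accuracy $\varepsilon$. ∎

### A.9 Proof of Claim 5

There is a constant $\epsilon_*>0$ such that approximating Max-Cut on cubic graphs within a factor $1-\epsilon_*$ is NP-hard [1]. Given a cubic graph on $v$ nodes, let $\theta(\sigma)=-C\sum_{ij\in E}\sigma_i\sigma_j$ with $C=2/\epsilon_*$. Claims 1 and 3 give the assumptions and (6).

Up to a constant, $\theta$ is $2C$ times the size of the cut. With probability tending to one, $\|x\|_1\le2v$. On that event, the cut $f_w(x,0)$ is within $v/C$ of the maximum. The maximum is at least $3v/4$, so this cut is a $(1-\epsilon_*)$-approximation. ∎

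### A.10 Proof of Claim 6

The fields $H_i=(x_{i,+}-x_{i,-})/2$ are independent $N(0,1/2)$ variables. If $\min(|H_1|,|H_2|)<J$, both scores select $\sigma_1=\sigma_2=\operatorname{sign}(H_1+H_2)$. The two labels therefore differ with probability at most $e^{-2J^2}$.

The laws of $n$ examples are thus within total variation distance $ne^{-2J^2}$. Distinguishing them with probability $2/3$ requires this distance to be at least $1/3$. ∎
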